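# Sharing Influence using Differentially Private Graphs: A Separation of Three Cascade Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private synthetic graphs are often judged by how well they reproduce the spread of influence. Sala et al. tested their Pygmalion graphs under three models of spread: linear threshold (LT), weighted cascade (WC) and independent cascade (IC). We ask how accurate any edge-private graph can be when it must preserve the expected spread of every set of at most $k$ seeds in an undirected $n$-node graph.

The three models have different answers. Fix $k$ and $\epsilon\le1$, and allow $(\epsilon,\delta)$-privacy with inverse polynomial $\delta$. Under LT with uniform weights, additive error polylogarithmic in $n$ is achievable on every graph. Under WC, on graphs of bounded average degree, the optimal error lies between $\Omega(n^{1/2-6/(k+8)})$ and $\tilde O(\sqrt n)$. If $k$ instead tends to infinity with $n$, it is $\sqrt{nk}$ up to a factor $n^{o(1)}$. Under IC with a fixed transmission probability, it is $\Theta(n)$. These are worst-case bounds on expected error, and our mechanisms are not claimed to be efficient.

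**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; K.4.1 [Computers and Society]: Privacy

**General Terms:** Algorithms, Security, Theory

**Keywords:** Differential Privacy, Synthetic Graphs, Influence Maximization

## 1. INTRODUCTION

A synthetic graph is useful when experiments on it agree with experiments on the graph it replaces. Sala et al. [21] put their system, Pygmalion, to this test. They perturbed the dK-2 series of a graph, generated a new graph from it, and simulated influence campaigns under the LT, WC and IC models. Agreement was close at $\epsilon=100$ and worsened at $\epsilon=10$ and $\epsilon=5$.

Those experiments cannot tell us where the loss comes from. One edge can change the dK-2 series in proportion to the maximum degree, so the representation may be to blame. Indeed, Sala et al. close by asking for a description of graph structure with much lower sensitivity. It is also possible that influence itself reveals too much about individual edges.

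This leads to the question we study: *how accurately can any differentially private graph preserve influence?*

**Our approach to bounding the error.** We require one released graph, on the original node set, to predict the spread of every set of at most $k$ seeds. An analyst can then choose seeds on the released graph, by any method, and trust the prediction on the real one. Table 1 summarizes the results.

| Model | Achievable error | Unavoidable error |
|---|---|---|
| LT | $O(\log^{3k/2+1}n)$ (Theorem 2) | |
| WC | $O(\sqrt n\log n)$ (Theorem 1) | $\Omega(n^{1/2-6/(k+8)})$ (Theorem 3) |
| IC | $n$ (trivial) | $\Omega(n)$ (Theorem 4) |

**Table 1: Expected worst error over seed sets, for fixed $k$, fixed $\epsilon\le1$, inverse polynomial $\delta$, and average degree at most a constant $d\ge2$. The LT bound needs no assumption on degrees. The lower bounds also hold for $\delta=0$.**

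We first observe that, under LT and WC, one edge changes the spread of any seed set by at most 4. A standard algorithm then gives error about $\sqrt{nk}$ on sparse graphs.

For LT we do much better. We describe the graph by weighted counts of self-avoiding paths, and prove that the entire vector of counts has polylogarithmic Euclidean sensitivity for fixed $k$. The reason is that a random walk on an undirected graph cannot visit much more than $\sqrt{|A|}$ nodes of any set $A$ before it repeats a node.

For WC we prove that no comparable improvement exists. LT and WC give each neighbor the same weight, but influence under WC can branch. We use rare, large branching events to encode private bits in the joint effect of a few seeds. Five seeds already force polynomial error.

## 2. INFLUENCE AND DIFFERENTIAL PRIVACY

This section reviews earlier work, collects the privacy tools we need, and defines the three models.

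### 2.1 Background and Goals

**Private Graph Models.** Proserpio et al. [19] corrected the privacy analysis of [21] and developed reweighting as a way to lower sensitivity. PrivGraph [23] uses influence maximization as an empirical test, and Hod et al. [12] study private modeling of disease transmission. Rahimian et al. [20] choose a seed set privately from sampled cascades. We know of no earlier accuracy bounds for releasing all small-set spreads under edge privacy.

**Provable Accuracy.** Much of the theory of private synthetic graphs concerns cuts [8, 9, 17]. Its additive errors are at least linear in $n$, which is the whole range of a spread. General methods for low-sensitivity queries [6] and counting queries [10, 11] apply once sensitivity is bounded. Theorem 1 is an application of the latter. Our main contributions are Theorems 2 and 3.

**Our Goals.** Write $\sigma_G(S)$ for the expected spread of $S$ in $G$. The *error* of a mechanism that outputs a graph $H$ on input $G$ is
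$$\mathbb E\max_{|S|\le k}|\sigma_H(S)-\sigma_G(S)|.$$
This also bounds the expected error in the best spread attainable with $k$ seeds. It is a stronger requirement than the comparison of aggregate curves in [21], and our WC lower bound concerns this stronger requirement.

It suffices to release a table of estimates $\hat\sigma(S)$. A graph that fits the table best has at most twice its error, because $G$ is one of the candidates. Our lower bounds hold for arbitrary tables.

### 2.2 Differential Privacy

Graphs are simple and undirected, on a public set $V$ of $n\ge3$ nodes, and $d_v$ is the degree of $v$. Two graphs are *neighbors* if they differ in one edge. We assume $1\le k\le n$ and $0<\epsilon\le1$ throughout.

DEFINITION 1. *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(G)\in E]\le e^\epsilon\Pr[\mathcal M(G')\in E]+\delta$ for all neighbors $G,G'$ and all events $E$.*

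We use three standard facts [5], with $0<\delta\le1/2$.

1. A vector of Euclidean sensitivity $\Delta$ can be released $(\epsilon,\delta)$-privately by adding independent Gaussians of standard deviation $O(\Delta\sqrt{\log(1/\delta)}/\epsilon)$.
2. Given $m$ scores of sensitivity $\Delta$, the exponential mechanism selects one $(\epsilon_0,0)$-privately. Its expected score is within $2\Delta\log m/\epsilon_0$ of the best.
3. A sequence of $T$ adaptive $(\epsilon_0,0)$-private steps is $(\epsilon,0)$-private if $\epsilon_0=\epsilon/T$. It is $(\epsilon,\delta)$-private if $\epsilon_0=\epsilon/\sqrt{8T\log(1/\delta)}$.

### 2.3 Influence on Graphs

We use the live-edge description of Kempe et al. [14]. Each node $v$, independently of the others, *picks* some of its neighbors.

- **LT:** $v$ picks one neighbor uniformly, if it has any.
- **WC:** $v$ picks each neighbor independently with probability $1/d_v$.
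- **IC:** $v$ picks each neighbor independently with a fixed probability $\alpha>0$.

Let $R_v$ be the set of nodes reachable from $v$ by following picks, including $v$. This is the reverse reachable set of [2]. Node $v$ is *active* if $R_v$ meets $S$, and
$$\sigma_G(S)=\sum_v\Pr[R_v\cap S\ne\emptyset].$$

A *path* $\gamma=(v_0,\dots,v_\ell)$ has distinct nodes, and $\ell=0$ is allowed. Its *weight* is $\omega(\gamma)=\prod_{i<\ell}1/d_{v_i}$. Under both LT and WC, this is the probability that every step of $\gamma$ is a pick.

Let $p(u,v)$ be the total weight of the paths from $u$ to $v$. It is the probability that a simple random walk from $u$ visits $v$ before its first repeated node. We have $\Pr[v\in R_u]=p(u,v)$ under LT, and $\Pr[v\in R_u]\le p(u,v)$ under WC. Reversing paths gives
$$d_u\,p(u,v)=d_v\,p(v,u).\tag{1}$$

## 3. FIRST STEPS

In this section we bound the sensitivity of a single spread. We then derive a mechanism that works for both LT and WC.

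### 3.1 Sensitivity of Influence

The following bound on the influence of one node is known (see Schoenebeck and Tao [22]). We include its short proof.

LEMMA 1. *For every node $x$, $\sum_v p(v,x)\le d_x+1$.*

PROOF. The trivial path contributes 1. Any other path into $x$ is the reverse of a path $(x=x_0,\dots,x_\ell)$, and has weight $d_x\prod_{i=0}^{\ell}1/d_{x_i}$. The product is the probability that a walk from $x$ follows $x_0,\dots,x_\ell$ and then steps back to $x_{\ell-1}$. That step is the walk's first repeat, so these events are disjoint. □

LEMMA 2. *Under LT and WC, $|\sigma_G(S)-\sigma_{G'}(S)|\le4$ for all neighbors $G,G'$ and all $S$.*

PROOF. Let $G'$ be $G$ with the edge $\{x,y\}$ added. We couple the picks independently at each node, using identical picks outside $\{x,y\}$. At $z\in\{x,y\}$, with degree $d_z$ in $G$, we proceed as follows.

- Under LT, $z$ switches to its new neighbor with probability $1/(d_z+1)$.
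- Under WC, $z$ drops each old pick with probability $1/(d_z+1)$, and picks its new neighbor with the same probability.

In both cases the picks of $z$ change with probability at most $2/(d_z+1)$.

The set $R_v$ changes only if it contains a node whose picks change. The event $z\in R_v$ does not depend on the picks of $z$. By Lemma 1, the expected number of changed sets is at most $\sum_{z\in\{x,y\}}(d_z+1)\cdot2/(d_z+1)=4$. □

### 3.2 A Basic Algorithm

We apply private multiplicative weights [10, 11] to the distribution of the sets $R_v$.

THEOREM 1. *Consider LT or WC, and let $\lambda\ge1$ and $0<\delta\le1/2$. There is an $(\epsilon,\delta)$-private mechanism with error*
$$O\!\left(\lambda^{1/4}\sqrt{nk/\epsilon}\;\log^{3/4}n\;\log^{1/4}(1/\delta)\right)$$
*on every graph with $\frac1n\sum_v\mathbb E|R_v|\le\lambda$. There is also an $(\epsilon,0)$-private mechanism with error $O((\lambda n^2k\log^2n/\epsilon)^{1/3})$ on these graphs. For graphs of average degree at most $d$, one may take $\lambda=d+1$.*

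PROOF. The last claim follows by summing Lemma 1 over $x$.

Let $\nu^*$ be the law of $R_v$ for a uniform node $v$. Let $q_S(R)$ indicate that $R$ meets $S$, so that $\sigma_G(S)=n\langle q_S,\nu^*\rangle$. Put $Q=\{\pm q_S:|S|\le k\}$, and note that $\log|Q|=O(k\log n)$.

Start from the distribution $\nu_1(R)=n^{-|R|}(1+1/n)^{-n}$ on subsets of $V$. Then $\mathrm{KL}(\nu^*\|\nu_1)\le K:=1+\lambda\log n$.

In round $t=1,\dots,T$, select $q_t\in Q$ by the exponential mechanism with score $n\langle q,\nu^*-\nu_t\rangle$. This score has sensitivity 4 on all graphs, by Lemma 2. Set $\nu_{t+1}\propto\nu_te^{\eta q_t}$, where $\eta=\sqrt{2K/T}$. Hoeffding's lemma gives
$$\mathrm{KL}(\nu^*\|\nu_t)-\mathrm{KL}(\nu^*\|\nu_{t+1})\ge\eta\langle q_t,\nu^*-\nu_t\rangle-\eta^2/2.$$
Summing over $t$, the average of $\langle q_t,\nu^*-\nu_t\rangle$ is at most $\sqrt{2K/T}$.

Release $\hat\sigma(S)=\frac nT\sum_t\langle q_S,\nu_t\rangle$. By convexity and fact 2, the error is at most
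$$n\sqrt{2K/T}+8\log|Q|/\epsilon_0.$$
Take $\epsilon_0$ from fact 3, and put $U=\epsilon n\sqrt K/(k\log n)$. The two bounds follow with $T=\lceil U/\sqrt{\log(1/\delta)}\rceil$ and $T=\lceil U^{2/3}\rceil$, respectively. If the quantity being rounded is below 1, the claimed bound is $\Omega(n)$ and holds trivially. □

This error does not depend on the maximum degree, but it still grows polynomially with $n$. We now remove that growth for LT.

## 4. PRIVACY VIA PATH COUNTS

We first define a series of statistics that determines all LT spreads of at most $k$ seeds. We then bound its sensitivity, using a birthday inequality for random walks.

### 4.1 The Path Series

DEFINITION 2. *For a tuple $s=(s_1,\dots,s_j)$ of distinct nodes, let $F_s(G)$ be the total weight of the paths that visit $s_1,\dots,s_j$ in this order and end at $s_j$. The path series of order $k$ lists $F_s(G)$ for all such tuples with $1\le j\le k$.*

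Under LT, the set $R_v$ is traversed along a single path. So $F_s$ is the expected number of nodes $v$ for which $R_v$ contains $s_1,\dots,s_j$ in this order. Inclusion and exclusion give
$$\sigma_G(S)=\sum_{j=1}^{|S|}(-1)^{j+1}\sum_{s\in S^j\text{ distinct}}F_s(G).\tag{2}$$
Our mechanism adds Gaussian noise to the series and evaluates (2). The series has about $n^k$ entries, so we must show that one edge cannot substantially change many of them.

### 4.2 Theoretical Analysis

**A birthday bound.** Collisions of Markov chains are well studied (see, e.g., [1]), and the idea of counting last intersections is classical [16]. We need a bound that holds from every starting state, with no assumption on mixing.

LEMMA 3. *Let $P$ be a Markov chain on $N$ states, reversible with respect to a positive distribution $\pi$. Started at $x$, the expected number of states it visits before its first repeat is $O(\sqrt N(1+\log(1/\pi(x))))$.*

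PROOF. Put $t=\lceil3\sqrt N\rceil$, $T=3t$ and $I=\{t,\dots,2t\}$. Define
$$K(x,y)=\Pr\nolimits_x[X_0,\dots,X_T\text{ are distinct and }X_T=y].$$
By reversibility, $K$ is self-adjoint on $L^2(\pi)$. Its entries are nonnegative, so its norm $\rho$ equals $\langle f,Kf\rangle$ for some $f\ge0$ of norm 1. Thus
$$\rho=\mathbb E_\pi[f(X_0)f(X_T)\mathbf 1_{\mathcal D}],\tag{3}$$
where $\mathcal D$ is the event that $X_0,\dots,X_T$ are distinct. We claim that $\rho^2<11/12$. Suppose otherwise.

Consider the chain started from the distribution $f^2\pi$. Its law at time $i$ is $\mu_i(v)=\pi(v)(P^if^2)(v)$. For $i\in I$ and $\mu_i(v)>0$, define two probabilities.

- $a_i(v)$ is the probability, for this chain and given $X_i=v$, that $X_{i+1},\dots,X_{i+t}$ meets $\{X_0,\dots,X_i\}$.
- $b(v)$ is the probability that two independent chains from $v$ have a state in common among their steps $1,\dots,t$.

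Applying Cauchy–Schwarz to (3) gives $\rho^2\le\mathbb E_\pi[f(X_0)^2\mathbf 1_{\mathcal D}]$. The right side is the probability of $\mathcal D$ when starting from $f^2\pi$. Hence
$$\mathbb E_{\mu_i}a_i\le1-\rho^2.$$

Next, condition the stationary chain in (3) on $X_i=v$. Its reversed past and its future are independent chains from $v$, each of length at least $t$. So $\mathcal D$ has conditional probability at most $1-b(v)$. Two applications of Cauchy–Schwarz give
$$\rho\le\sum_v\pi(v)\sqrt{(1-b(v))\,(P^if^2)(v)\,(P^{T-i}f^2)(v)}\le\sqrt{\mathbb E_{\mu_i}(1-b)}.$$
Hence $\mathbb E_{\mu_i}b\le1-\rho^2$ as well.

Call $(i,v)$ *good* if $2a_i(v)+b(v)\le1/2$. For each $i\in I$, Markov's inequality shows that the good states have $\mu_i$-measure at least $1-6(1-\rho^2)\ge1/2$. Let $g(v)$ be the sum of $\mu_i(v)$ over those $i\in I$ for which $(i,v)$ is good. Then $\sum_vg(v)\ge(t+1)/2$.

Now run independent chains $Y,Z$ from $f^2\pi$. For $i,j\in I$, let $E_{ij}$ be the event that

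- $Y_i=Z_j$,
- $Y_{i+1},\dots,Y_{i+t}$ avoids $\{Z_0,\dots,Z_{j+t}\}$, and
- $Z_{j+1},\dots,Z_{j+t}$ avoids $Z_j$.

On $E_{ij}$, the pair $(i,j)$ is the lexicographically largest pair in $I^2$ at which the chains meet. These events are therefore disjoint.

Given $Y_i=Z_j=v$, the two futures are independent chains from $v$, and are independent of the pasts. The second condition fails with probability at most $a_j(v)+b(v)$, and the third with probability at most $a_j(v)$. Keeping only good pairs, we obtain
$$1\ge\sum_{i,j}\Pr[E_{ij}]\ge\frac12\sum_vg(v)^2\ge\frac{(t+1)^2}{8N}>1.$$
This contradiction proves the claim.

Finally, the probability of no repeat in $mT$ steps from $x$ is at most $(K^m\mathbf 1)(x)\le\rho^m/\sqrt{\pi(x)}$. The expectation in the lemma is therefore at most $T\sum_{m\ge0}\min\{1,\rho^m/\sqrt{\pi(x)}\}$, which gives the stated bound. □

LEMMA 4. *In every graph, for every node $u$ and set $A\subseteq V$,*
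$$\sum_{v\in A}p(u,v)=O(\sqrt{|A|}\log n).$$
*Consequently $\sum_vp(u,v)^2\le B$, where $B=O(\log^3n)$ depends only on $n$.*

PROOF. The claim is trivial if $u$ is isolated. Otherwise we may assume that $A$ is a nonempty subset of the component of $u$.

Watch the random walk from $u$ only when it is in $A$. This gives a Markov chain on $A$. Reversing excursions shows that it is reversible with $\pi(v)\propto d_v$, so $\pi(v)\ge n^{-2}$. The nodes of $A$ visited before the walk's first repeat form an initial run of distinct states of this chain. Lemma 3 gives the first bound.

Applying it to the $r$ largest values of $p(u,\cdot)$ shows that the $r$th largest is $O(\log n/\sqrt r)$. Square and sum over $r\le n$. □

**Sensitivity of the series.** For a node $z$, define
$$c_z(s_1,\dots,s_i)=p(z,s_1)\,p(s_1,s_2)\cdots p(s_{i-1},s_i),$$
with value 1 for the empty tuple. Summing squares over the last index first, Lemma 4 shows that $c_z$ has Euclidean norm at most $B^{i/2}$ on $V^i$.

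LEMMA 5. *The vector $(F_s)_s$, over tuples of length $j$, has Euclidean sensitivity at most $8jB^{j/2}$.*

PROOF. We use two estimates. Both come from cutting a path at the listed nodes and dropping the requirement that the pieces avoid each other.

(a) The paths that start at $z$, visit $s_{i+1},\dots,s_j$ in order and end at $s_j$ have total weight at most $c_z(s_{i+1},\dots,s_j)$.

(b) If $d_z\ge1$, the paths that visit $s_1,\dots,s_i$ in order and end at $z$ have total weight at most $2d_z\,c_z(s_i,\dots,s_1)$.

For $i=0$, estimate (b) follows from Lemma 1. For $i\ge1$, Lemma 1 bounds the weight by $(d_{s_1}+1)\,p(s_1,s_2)\cdots p(s_i,z)$. If this is nonzero, then $d_{s_1}+1\le2d_{s_1}$, and repeated use of (1) gives (b).

Let $G'$ be $G$ with the edge $\{x,y\}$ added. The quantity $F_s$ changes in two ways.

First, an old path loses weight. It loses at most a fraction $1/(d_z+1)$ for each $z\in\{x,y\}$ that occurs on it before its last node. Split the path at $z$, and let $s_1,\dots,s_i$ be the listed nodes up to and including $z$. By (a) and (b), the total loss is at most
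$$\sum_{z\in\{x,y\}}\sum_{i=0}^{j-1}2\,c_z(s_i,\dots,s_1)\,c_z(s_{i+1},\dots,s_j).\tag{4}$$

Second, new paths appear. Each uses a step $(z,z')$ equal to $(x,y)$ or $(y,x)$. The weight of this step cancels the degree factor in (b), applied in $G'$. Writing $c'$ for $c$ computed in $G'$, the total gain is at most
$$\sum_{(z,z')}\sum_{i=0}^{j-1}2\,c'_z(s_i,\dots,s_1)\,c'_{z'}(s_{i+1},\dots,s_j).\tag{5}$$

Together, (4) and (5) have $4j$ terms. As a function of $s$, each has Euclidean norm at most $2B^{j/2}$. □

THEOREM 2. *There is an absolute constant $C$ such that, under LT and for $0<\delta\le1/2$, some $(\epsilon,\delta)$-private mechanism has error at most*
$$(Ck\log^3n)^{k/2}\,\frac{\sqrt{\log n\,\log(1/\delta)}}{\epsilon}$$
*on every $n$-node graph.*

PROOF. By Lemma 5, the path series has Euclidean sensitivity at most $8k^{3/2}B^{k/2}$. By fact 1, we can release it with Gaussian noise of standard deviation $\tau=O(k^{3/2}B^{k/2}\sqrt{\log(1/\delta)}/\epsilon)$.

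The sum (2) has at most $e\cdot k!$ terms, so its error is a centered Gaussian of variance at most $e\,k!\,\tau^2$. There are at most $(n+1)^k$ seed sets. The expected largest error is therefore $O(\tau\sqrt{k!\,k\log n})$. Use $k!\le k^k$, and absorb the remaining powers of $k$ into $C^{k/2}$. □

### 4.3 Implications

The same estimates have two further consequences.

COROLLARY 1. *For $k=1$, Theorem 2 also holds under WC. Under both LT and WC, Theorem 1 applies to all graphs with $\lambda=O(\sqrt n\log n)$.*

PROOF. Use the WC coupling of Lemma 2. If a node $s$ leaves $R_v$, some picked path from $v$ to $s$ had a pick dropped. If $s$ enters $R_v$, some picked path uses the new edge. By a union bound over paths, the expected numbers of such $v$ are at most (4) and (5), with $j=1$. So the vector $(\sigma_G(\{s\}))_s$ has Euclidean sensitivity at most $8\sqrt B$, and we add Gaussian noise to it directly.

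The second claim is Lemma 4 with $A=V$. □

## 5. LIMITS ON END-TO-END ACCURACY

We now show that the LT guarantee cannot be extended to the other two models. We start with a standard fact about guessing private bits.

LEMMA 6. *Let $r=\lfloor1/\epsilon\rfloor$ and $\delta\le\epsilon/10$. Suppose one of two graphs that differ in at most $r$ edges is chosen uniformly. Any guess of the choice from an $(\epsilon,\delta)$-private output is wrong with probability at least $1/6$.*

PROOF. Iterating Definition 1 gives $\Pr_0[E]\le e\Pr_1[E]+e/10$ for every event $E$, and likewise with the graphs exchanged. Apply each inequality to the event of a correct guess, and add. The error probability is at least $(1-e/10)/(1+e)>1/6$. □

### 5.1 Weighted Cascade

THEOREM 3. *There is an absolute constant $C$ with the following property. Let $0\le\delta\le\epsilon/10$, let $1\le j\le k$ be an integer, and suppose $n\ge C^jk/\epsilon$. Under WC, every $(\epsilon,\delta)$-private mechanism has error at least*
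$$C^{-j}\,n^{-6/(j+8)}\sqrt{nk/\epsilon}$$
*on some $n$-node graph of average degree at most 2.*

The proof is a reconstruction attack [4] using Fourier characters [7], in the style of lower bounds for marginals [3, 13]. The main task is to make an undirected cascade compute the required queries.

**The gadget.** Let $N=2^\ell$, to be chosen later, and put $h=jN+2$. Let $q$ be a power of two with $q_0h^2\le q<2q_0h^2$, where $q_0$ is a large constant.

The *core* of a gadget is the incidence graph of a projective plane of order $q$. It has $2(q^2+q+1)$ nodes, is $(q+1)$-regular, and contains no 4-cycle. Each core node has two pendant nodes of its own. All core nodes of the gadget are also adjacent to the same $jN$ outside nodes, called its *hubs*. Every core node thus has degree $D=q+1+h$, and $h\le\sqrt D$.

One core node is designated the *port*. Let $\mathcal C$ be the set of nodes reachable from the port by picks within the core. Given $\mathcal C$, each hub of the gadget is picked by some node of $\mathcal C$ independently, with probability
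$$\xi=1-(1-1/D)^{|\mathcal C|}.$$
So $\theta=\mathbb E\,\xi^j$ is the probability that $j$ specified hubs are all picked. The next lemma shows that this costs only one factor of $D$, however large $j$ is.

LEMMA 7. *There is an absolute constant $c>0$ such that $\theta\ge c^j/(2D)$.*

PROOF. Put $L=\lfloor c_1D\rfloor$ for a small constant $c_1$. Take $q_0$ large enough that $L\ge c_1D/2\ge1$.

Explore $\mathcal C$ from the port. When a node is discovered, its $D$ possible picks become *pending*. Process them one at a time. If the target is outside the core or already discovered, discard the pick. Otherwise reveal it, which discovers a new node with probability $1/D$. Stop when $L$ nodes have been discovered or nothing is pending. Let $m\le L$ be the final number of discovered nodes.

The number of pending picks plus the number of discarded picks is a martingale that starts at $D$. At the end, at most $LD$ picks are pending, and none are pending unless $m=L$. Therefore
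$$LD\cdot\Pr[m=L]\ge D-\mathbb E[\text{discarded}].\tag{6}$$

A graph on $m$ nodes with no 4-cycle has at most $m^{3/2}$ edges [15]. Hence at most $hm+2m^{3/2}$ picks are discarded.

The count $m$ is dominated by the total size of a critical branching process with offspring law $\mathrm{Bin}(D,1/D)$. By the Otter–Dwass formula [24], that size equals $t$ with probability $\frac1t\Pr[\mathrm{Bin}(tD,1/D)=t-1]=O(t^{-3/2})$, uniformly in $D\ge2$. So $\Pr[m\ge t]\le C_0/\sqrt t$ for an absolute constant $C_0$. Summing over $t\le L$ gives $\mathbb E\,m\le2C_0\sqrt L$ and $\mathbb E\,m^{3/2}\le\frac32C_0L$. Thus
$$\mathbb E[\text{discarded}]\le2C_0\sqrt{DL}+3C_0L\le D/2$$
when $c_1$ is small enough.

By (6), $|\mathcal C|\ge L$ with probability at least $1/(2L)\ge1/(2D)$. On this event $\xi\ge c:=1-e^{-c_1/2}$. □

**A block of gadgets.** A *block* has $2jN$ hubs, indexed by triples $(i,a,b)$ with $1\le i\le j$, $a\in\mathbb F_2^\ell$ and $b\in\mathbb F_2$. It has $M=N^j$ gadget *types* $z=(z_1,\dots,z_j)\in(\mathbb F_2^\ell)^j$, with $r=\lfloor1/\epsilon\rfloor$ gadgets of each type. A gadget of type $z$ uses the hubs $(i,a,\langle z_i,a\rangle)$, for all $i$ and $a$.

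To keep influence from passing through hubs, we attach to every hub
$$\lceil2^{j+1}jN/\theta\rceil\cdot2(q^2+q+1)\,rM$$
leaves. A hub has at most $2(q^2+q+1)rM$ core neighbors. So it picks a core node with probability at most $\theta/(2^{j+1}jN)$.

The block stores a vector $x\in\{0,1\}^M$. If $x_z=1$, we join the two pendant nodes of the port in every gadget of type $z$. Changing one bit changes $r$ edges.

Since $q$ and $D$ are $O(j^2N^2)$, Lemma 7 shows that a block has at most $C_1^j\,rN^{j+8}$ nodes and at most that many edges, for an absolute constant $C_1\ge1$.

LEMMA 8. *If $x$ and $x'$ differ in $w$ bits, there is a set of $j$ hubs whose spreads in the two blocks differ by at least $3r\theta w/(2^{j+3}\sqrt M)$.*

PROOF. For a set $S$ of hubs, let $\varphi_z(S)$ be the probability that a given port of type $z$ is active. A port separates its two pendant nodes from the rest of the graph, and joining them changes no other degree. So $x_z$ affects only the activation probabilities of these pendant nodes, and $\varphi_z$ does not depend on $x$.

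If the two nodes are not joined, each reaches the port with probability 1. If they are joined, each does so with probability $\frac12+\frac12\cdot\frac14=\frac58$. Therefore
$$\sigma_x(S)=\sigma_0(S)-\frac{3r}4\sum_zx_z\varphi_z(S).\tag{7}$$

For $a\in(\mathbb F_2^\ell)^j$ and $b\in\mathbb F_2^j$, let $S_{a,b}=\{(i,a_i,b_i):1\le i\le j\}$. With $|b|$ denoting Hamming weight, define
$$W(z,a)=\sum_b(-1)^{|b|}\varphi_z(S_{a,b}).$$
Adding $z$ to every type, and adding $\langle z_i,a'\rangle$ to the last coordinate of every hub $(i,a',b')$, is an automorphism of the block with $x=0$. It follows that
$$W(z,a)=(-1)^{\sum_i\langle z_i,a_i\rangle}\,W(0,a).\tag{8}$$

We now estimate $W(0,a)$. A gadget of type 0 is adjacent to $j-|b|$ members of $S_{a,b}$. Unless one of its $jN$ hubs picks a core node, its port is active exactly when $\mathcal C$ picks one of these members. Hence $\varphi_0(S_{a,b})$ is within $\theta/2^{j+1}$ of $1-\mathbb E(1-\xi)^{j-|b|}$. By the binomial theorem,
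$$\sum_b(-1)^{|b|}\left(1-(1-\xi)^{j-|b|}\right)=-(-\xi)^j.$$
The sum has $2^j$ terms, so $|W(0,a)|\ge\theta/2$ for every $a$.

Put $y=x-x'$. By Parseval's identity, the square of $\sum_zy_z(-1)^{\sum_i\langle z_i,a_i\rangle}$ has average $w$ over $a$. By (8), some $a$ satisfies
$$\Big|\sum_zy_zW(z,a)\Big|\ge\frac{\theta\sqrt w}2\ge\frac{\theta w}{2\sqrt M}.$$
For this $a$, some $b$ has $|\sum_zy_z\varphi_z(S_{a,b})|\ge\theta w/(2^{j+1}\sqrt M)$. Now apply (7). □

PROOF OF THEOREM 3. Put $\beta=\lfloor k/j\rfloor$. Let $N$ be the largest power of two with $C_1^j\beta rN^{j+8}\le n$. It exists when $C\ge C_1$, since $N=1$ qualifies. Take $\beta$ disjoint blocks and pad them to $n$ nodes with isolated nodes. The resulting graph has at most $n$ edges and stores $\beta M$ bits.

Suppose two stored vectors differ in $w$ bits in total. Apply Lemma 8 in each block, and group the blocks by the sign of the resulting difference. One group accounts for at least half of the total. Spreads add across blocks, so the union of its seed sets has size at most $k$ and distinguishes the two graphs by at least
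$$\frac{3r\theta w}{2^{j+4}\sqrt M}.\tag{9}$$

Choose the stored vector $x$ uniformly. Let $\hat x$ be a vector whose graph fits the mechanism's output best. The spreads under $x$ and $\hat x$ differ by at most twice the largest error of that output. By Lemma 6, applied to each bit with the others fixed, $\hat x$ differs from $x$ in at least $\beta M/6$ bits in expectation. By (9), the error averaged over $x$ is at least
$$\frac{\beta r\theta\sqrt M}{2^{j+6}}\ \ge\ c_2^j\,\beta r\,N^{j/2-2}\ =\ c_2^j\,N^{-6}\sqrt{\beta r}\,\sqrt{\beta rN^{j+8}},$$
where $c_2>0$ is an absolute constant.

The choice of $N$ gives $N\le n^{1/(j+8)}$ and $\beta rN^{j+8}>n/(2^{j+8}C_1^j)$. Also $\beta r\ge k/(4j\epsilon)$. Substituting these bounds proves the theorem. □

COROLLARY 2. *Fix $\epsilon$ and $d\ge2$, and let $\delta$ be inverse polynomial in $n$. If $k\to\infty$ with $n$, the optimal WC error on graphs of average degree at most $d$ is $\sqrt{nk}$, up to a factor $n^{o(1)}$.*

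PROOF. Theorem 1 gives the upper bound. For the lower bound, take $j=\min\{k,\lfloor\sqrt{\log n}\rfloor\}$ and apply Theorem 3 with $\min\{k,\lfloor\epsilon n/C^j\rfloor\}$ seeds. Both $C^j$ and $n^{6/(j+8)}$ are $n^{o(1)}$. □

### 5.2 Independent Cascade

IC does not normalize by degree, and a simple example settles its cost.

THEOREM 4. *Under IC, for every $k\ge1$ and $0\le\delta\le\epsilon/10$, every $(\epsilon,\delta)$-private mechanism has error at least $\alpha^2\lfloor n/2\rfloor/12$ on some forest.*

PROOF. Take two stars with $m=\lfloor n/2\rfloor-1$ leaves each, and an isolated node if $n$ is odd. A center has spread $1+\alpha m$. Joining the centers raises this by $\alpha(1+\alpha m)\ge\alpha^2\lfloor n/2\rfloor$. By Lemma 6, for a uniform choice between the two graphs, the estimate is off by at least half of this gap with probability at least $1/6$. □

### 5.3 Summary

Taking $j=k$ in Theorem 3 completes Table 1. For every fixed $k\ge5$, the three models have different orders of error on sparse graphs. If $k\to\infty$ with $k=o(\log n/\log\log n)$, the optimal errors for LT, WC and IC are $n^{o(1)}$, $n^{1/2+o(1)}$ and $\Theta(n)$, respectively.

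## 6. CONCLUSION

How far the influence experiments of [21] can be improved depends on the model. Under LT with few seeds, the path series is a low-sensitivity description of the kind Sala et al. asked for, and it gives polylogarithmic error on every graph. Under WC, the basic algorithm is nearly optimal on sparse graphs once the number of seeds grows. Under IC, no representation avoids linear error in the worst case.

Several questions remain open. Theorem 2 requires $\delta>0$, and for pure privacy we have only the weaker bound of Theorem 1. Its dependence on $k$ is exponential, and we do not know whether this is necessary. For WC, polynomial error first appears somewhere between two and five seeds, and our bounds do not match on dense graphs. Finally, our results are asymptotic and fit the synthetic graph by exhaustive search. A practical system would need an efficient generator for the path series.
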